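# On the three regimes of perimeter penalization under a cone condition in the Dirichlet inverse obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-squares reconstruction of a Dirichlet obstacle for $-\Delta+1$ from one Cauchy pair, regularised both by a cone condition of length $\varepsilon$ and by a perimeter penalization of weight $\eta$. We assume that the true obstacle is smooth with connected complement, that the Neumann datum is nonnegative, that the cones have a fixed aperture, and that the noise level satisfies $\delta^2\le\varepsilon\eta$. In every dimension $d\ge2$, we determine the order of the perimeter of all global minimizers, uniformly for small $\varepsilon$ and $0<\eta\le1$, and we find two transitions. The minimizers converge to the obstacle when $\eta\le e^{-C/\varepsilon}$, and fail to do so when $\eta\ge e^{-c/\varepsilon}$. Their states converge to the true state if and only if $\log(1/\eta)\gg\varepsilon^{-(d-2)/(d-1)}$ for $d\geq3$, or $\log(1/\eta)\gg\log(1/\varepsilon)$ for $d=2$. The proof combines a stability estimate having the sharp dependence on $\varepsilon$ with a construction of cages that imitate the obstacle to exponential accuracy.

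## 1 Introduction

A uniform cone condition and a penalization by the perimeter are two standard ways of regularising an inverse obstacle problem. Caubet, Dambrine and Dardé [4] asked what each of them contributes. We address the quantitative form of their question. How must the two parameters be related for the minimizers to approach the unknown obstacle? What do the minimizers look like otherwise?

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set of class $C^\infty$, and let $K\subset\Omega$ be compact. We denote by $\mathcal A$ the class of Lipschitz open sets $\omega\subset K$. The state $u_\omega$ is the solution of
$$
-\Delta u_\omega+u_\omega=0\ \text{ in }\Omega\setminus\overline\omega,\qquad \partial_\nu u_\omega=g_{\rm N}\ \text{ on }\partial\Omega,\qquad u_\omega=0\ \text{ on }\partial\omega,
$$
extended by zero in $\omega$. We make two assumptions throughout.

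- The datum $g_{\rm N}\in H^{-1/2}(\partial\Omega)$ is nonnegative and nonzero.
- The true obstacle $\omega_0$ is nonempty and of class $C^\infty$, its closure lies in the interior of $K$, and $\Omega\setminus\overline{\omega_0}$ is connected.

We write $u_0=u_{\omega_0}$, and $\|\cdot\|$ is the norm of $L^2(\partial\Omega)$. The measurement is $g_{\rm D}$ and the noise level is $\delta=\|g_{\rm D}-u_0\|$. With $P$ the perimeter, the functionals are
$$
\mathcal L(\omega)=\tfrac12\|u_\omega-g_{\rm D}\|^2,\qquad \mathcal L_\eta(\omega)=\mathcal L(\omega)+\eta P(\omega).
$$
We minimize $\mathcal L_\eta$ over the class $\mathcal A_\varepsilon$ of obstacles satisfying a cone condition of length $\varepsilon$ and fixed aperture.

It is proved in [4] that minimizers exist under a cone condition, that they converge along subsequences when $\eta\to0$ with $\varepsilon$ fixed, and that the perimeter gives local $H^1$ coercivity near a stable smooth critical shape. For fixed a priori regularity, logarithmic stability of unknown boundaries goes back to [1], and a logarithm cannot be avoided [9]. For linear problems, total variation regularisation gives geometric convergence under source conditions [8, 10]. On the other hand, many small Dirichlet holes can have a large effect while having little area [7, 12], as in a Faraday cage [5].

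These works do not locate the boundary between recovery and homogenization for the penalized problem. The question matters in practice: a computation that only penalizes the perimeter has its smallest length set by the mesh, so that both parameters are small.

Our main result, Theorem 4.3, locates this boundary up to constants. Set
$$
N_\varepsilon=\varepsilon^{-\frac{d-2}{d-1}}\quad(d\ge3),\qquad N_\varepsilon=\log(1/\varepsilon)\quad(d=2).
$$
Under the assumptions above, when $\varepsilon\to0$, $\eta\le1$ and $\delta^2\le\varepsilon\eta$, global minimizers behave as follows.

| Regime | Range | Perimeter | Behaviour |
|---|---|---|---|
| Solid | $\log\frac1\eta\ge C/\varepsilon$ | tends to $P(\omega_0)$ | the boundary is within $C/\log\frac1\eta$ of $\partial\omega_0$ |
| Cage | $N_\varepsilon\ll\log\frac1\eta\ll1/\varepsilon$ | $\asymp(\varepsilon\log\frac1\eta)^{d-1}$ | the volume tends to $0$, yet $u_\omega\to u_0$ uniformly |
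| Dust | $\log\frac1\eta=O(N_\varepsilon)$ | $\asymp(\varepsilon N_\varepsilon)^{d-1}$ | the volume tends to $0$, and limit states are positive a.e. in $\omega_0$ |

With exact data and no penalization, $\omega_0$ is a minimizer for all small $\varepsilon$. The penalization therefore destroys the reconstruction unless its weight is exponentially small in $1/\varepsilon$. In particular, every power law $\eta=\varepsilon^k$, $k\geq0$, leads to dust.

In [4] the aperture of the cones also equals $\varepsilon$. For that class we obtain both transitions in the plane. In higher dimensions we only prove, for that class, that the minimizers dissolve when $\varepsilon\log(1/\eta)\to0$.

**Outline of the article.** Section 2 introduces the admissible sets and two estimates for solutions. Section 3 constructs the cages, which give the upper bound on the minimum. Section 4 proves the stability estimate and the matching lower bound, and then the main theorem.

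## 2 Admissible sets and auxiliary estimates

### 2.1 The minimisation problems

Fix $\theta\in(0,\pi/2)$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\Omega,K,g_{\rm N},\omega_0,\theta$. The outward unit normal of a smooth set is denoted by $\nu$.

**Definition 2.1.** For a unit vector $\xi$, let
$$\mathcal C(y,\xi)=\{z:\ (z-y)\cdot\xi\ge|z-y|\cos\theta,\ 0<|z-y|<\varepsilon\}.$$
A set $\omega\in\mathcal A$ belongs to $\mathcal A_\varepsilon$ if, for each $x\in\partial\omega$, there is $\xi_x$ such that $\mathcal C(y,\xi_x)\cap\overline\omega=\emptyset$ for all $y\in B(x,\varepsilon)\setminus\omega$.

Following [4], we call $(\mathcal P_{\varepsilon\eta})$ the minimization of $\mathcal L_\eta$ over $\mathcal A_\varepsilon$, and $(\mathcal P_{0\eta})$ its minimization over $\mathcal A$. We have dropped the constant $\eta P(\Omega)$ present in [4]. The first problem has a solution: the compactness proof in [4], which rests on [6], applies to any fixed aperture. Note that $\omega_0\in\mathcal A_\varepsilon$ for small $\varepsilon$.

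**Lemma 2.2.** *Let $\omega\in\mathcal A_\varepsilon$.*

*(a) If $x\in\partial\omega$ and $y\in\overline\omega\cap B(x,\varepsilon/2)$, then $\mathcal C(y,-\xi_x)\cap B(y,\varepsilon/2)\subset\omega$.*

*(b) For $t\le\varepsilon$, the set $\partial\omega$ is covered by at most $CP(\omega)t^{1-d}$ balls of radius $t$ centred on $\partial\omega$.*

*Proof.* If a point $z$ of the set in (a) were not in $\omega$, then $y\in\mathcal C(z,\xi_x)$ would contradict the definition. Hence $\omega$ and its complement each fill a fixed fraction of $B(x,t/2)$. By the relative isoperimetric inequality, $\partial\omega$ has area at least $ct^{d-1}$ in this ball. A maximal $t$-separated subset of $\partial\omega$ gives (b). ∎

We measure errors by
$$
E(\omega)=\sup_\Omega|u_\omega-u_0|,\qquad \operatorname{ex}(\omega)=\sup_{x\in\omega}\operatorname{dist}(x,\omega_0).
$$
Their natural scale will be
$$
R_\varepsilon(n)=\frac{\phi(\varepsilon n)}n,\qquad
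\phi(t)=\begin{cases}1,&t\ge1,\\ t^{2-d},&t<1,\ d\ge3,\\ 1+\log(1/t),&t<1,\ d=2.\end{cases}
$$
The function $R_\varepsilon$ is decreasing and satisfies $R_\varepsilon(n/3)\le CR_\varepsilon(n)$. For small $\varepsilon$ we have $R_\varepsilon(N_\varepsilon)\asymp1$.

### 2.2 Reminders on the states, and a family of screens

Let $\mathsf L=-\Delta+1$, let $U$ be the state without obstacle, and let $G>0$ be the Neumann Green function of $\mathsf L$ in $\Omega$. The difference $G(y,z)-\Gamma(|y-z|)$ is smooth in $\Omega\times\Omega$, where the fundamental solution satisfies $-\Gamma'(t)\asymp t^{1-d}$ for $t\le1$.

For $\omega\in\mathcal A$, the state is continuous in $\Omega$, bounded in $H^1(\Omega)$ independently of $\omega$, and
$$
0\le u_\omega=U-G\sigma_\omega,
$$
where $\sigma_\omega=-\mathsf Lu_\omega$ is a nonnegative measure on $\partial\omega$. In particular $u_\omega$ is subharmonic. The maximum principle gives $E(\omega)\le\max_KU$, and Hopf's lemma gives $u_0\asymp\operatorname{dist}(\cdot,\omega_0)$ on $K$.

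For nonempty $\omega$ we have
$$
\operatorname{ex}(\omega)+\max_{y\in\partial\omega_0}\operatorname{dist}(y,\omega)\le CE(\omega).\tag{2.1}
$$
Indeed $u_0\le E(\omega)$ on $\omega$. Moreover, if a small ball $B(y,b)$ with $y\in\partial\omega_0$ misses $\omega$, Harnack's inequality yields
$$cb\le u_0(y+b\nu/2)\le E(\omega)+Cu_\omega(y)\le CE(\omega).$$

Fix a small neighbourhood $\mathcal N$ of $\overline{\omega_0}$, and put $D_T=\{x\in\mathcal N:u_0(x)<T\}$ and $D_0=\omega_0$. For small $T_0$, the sets $D_T$, $0\le T\le T_0$, form a smooth isotopy in the interior of $K$.

Let $h_T$ be the continuous function that equals $u_0$ outside $D_T$ and solves $\mathsf Lh_T=0$ inside. Since $|\nabla h_T|\le CT$ in $D_T$, we can take $T_0$ so small that
$$
h_T=U-G\tau_T,\quad\text{where $\tau_T$ is a measure on $\partial D_T$ with density between $c$ and $C$.}\tag{2.2}
$$

**Lemma 2.3.** *There is a family $\mathcal D$ of smooth open sets, containing the $D_T$ and made of finitely many smooth isotopies over compact intervals, with the following properties.*

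*(a) Each $D\in\mathcal D$ satisfies $\omega_0\subset D\Subset\Omega$, and every component of $\Omega\setminus\overline D$ reaches $\partial\Omega$.*

*(b) If $\omega\in\mathcal A$ and $\operatorname{ex}(\omega)>0$, there are $D\in\mathcal D$ and $x\in\partial\omega\cap\partial D$ with $\omega\subset D$ and $u_0(x)\ge c\operatorname{ex}(\omega)$.*

*Proof.* Let $D_*\supset K$ be obtained from $\Omega$ by removing a thin closed collar of $\partial\Omega$. The set $\Omega\setminus\overline{D_{T_0/2}}$ is connected. So, for each $z\in K\setminus D_{T_0}$, there is a vector field compactly supported in it whose flow $\Phi_t$ satisfies $z\notin\Phi_1(\overline{D_*})$. By compactness, finitely many such flows suffice for all $z$. We add the corresponding sets $\Phi_t(D_*)$, $0\le t\le1$, to the sets $D_T$. Property (a) is preserved by these isotopies.

If $\overline\omega\subset D_{T_0}$, take $D=D_T$ with $T=\max_{\overline\omega}u_0$. Otherwise, for one of the flows, there is a first time at which $\partial\Phi_t(D_*)$ touches $\overline\omega$. The contact point lies in $K\setminus D_{T_0/2}$, where $u_0\ge c$. ∎

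For $D\in\mathcal D$, let $D^s=\{\operatorname{dist}(\cdot,D)<s\}$. Fix $r<1/8$ so that all the $\partial D$ have smooth tubular neighbourhoods of radius $8r$, contained in one compact subset of $\Omega$. All estimates below are uniform in $D\in\mathcal D$.

### 2.3 Two estimates near a smooth boundary

To locate the thresholds we need propagation of smallness without logarithmic loss. We obtain it by complexifying a radius.

**Lemma 2.4.** *Suppose that $\mathsf Lw=0$ and $|w|\le H$ in $B(z,b)$, with $H$ harmonic. For a unit vector $\xi$, the function $f(\zeta)=w(z+b\zeta\xi)$ extends holomorphically to the unit disc, and*
$$
|f(\zeta)|\le C\Big(\frac{|1-\zeta|}{1-|\zeta|}\Big)^{d+2}H(z+b|\zeta|\xi).
$$

*Proof.* The function $w(y)\cos y_{d+1}$ is harmonic in the corresponding ball of $\mathbb R^{d+1}$, and its modulus is at most $H(y)$. By shrinking the radius and passing to the limit, we may use Poisson's formula. Its kernel is a multiple of
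$$
k(\zeta,\alpha)=(1-\zeta^2)\big[(1-\zeta e^{i\alpha})(1-\zeta e^{-i\alpha})\big]^{-(d+1)/2},
$$
where $\alpha$ is the angle with $\xi$. This is holomorphic for $|\zeta|<1$.

Put $a=|\zeta|$ and $Q=|1-\zeta|/(1-a)\ge1$. Then $|\zeta-a|\le2Q(1-a)$, so $|1-ae^{\pm i\alpha}|\le3Q|1-\zeta e^{\pm i\alpha}|$. Also $|1-\zeta^2|\le2Q(1-a^2)$. Hence $|k(\zeta,\alpha)|\le CQ^{d+2}k(a,\alpha)$, and we integrate against $H$. ∎

We use the interior stability theorem for the Cauchy problem [2, Theorem 1.7] in the following form. A solution bounded by $C$, whose Cauchy data on a smooth part of the boundary have size $\mu\le1$ in $H^{1/2}\times H^{-1/2}$, is $O(\mu^\gamma)$ on connected subsets that come close to this part and stay at a fixed distance from the boundary. Here $\gamma>0$ and the constant depend only on the bound, on this part, on that distance and on the volume of the domain.

**Lemma 2.5.** *Let $D\in\mathcal D$, $0<s\le r$, $0<b\le r/2$ and $n\ge1$. Suppose that $\mathsf Lv=0$ and $|v|\le C$ in $\Omega\setminus\overline{D^s}$, that $\partial_\nu v=0$ on $\partial\Omega$, and that $\|v\|\le e^{-n}$. Then $M(t)=\sup_{\Omega\setminus\overline{D^t}}|v|$ satisfies*
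$$
M(s+b)\le Ce^{-cnb}\big(M(s)+e^{-cn}\big).
$$

*Proof.* By elliptic regularity the trace of $v$ is bounded in $H^1(\partial\Omega)$, so it is $O(e^{-n/2})$ in $H^{1/2}(\partial\Omega)$. Therefore $|v|\le Ce^{-2\gamma n}$ on $D^{s+2r}\setminus D^{s+r/2}$ for some $\gamma>0$. Put $M'=M(s)+e^{-\gamma n}$.

Take $y\in\partial D^s$ and set $z=y+r\nu$, $t=b/r$, $a=1-t/2$ and
$$
F(\zeta)=v(z-r\zeta\nu)\Big(\frac{1-a}{1-\zeta}\Big)^{d+2}.
$$
Lemma 2.4, applied with constant $H$ in $B(z,r)$ and in $B(z,r/2)$, gives $|F|\le CM'$ on $|\zeta|=a$ and $|F|\le CM'e^{-\gamma n}$ on $|\zeta|=1/4$. Since $\log(a/(1-t))/\log(4a)\ge t/3$, the three circles theorem at $\zeta=1-t$ gives
$$|v(y+b\nu)|\le CM'e^{-\gamma nt/3}.$$
The maximum principle concludes the proof. ∎

The second estimate is an $L^1$ inequality of Bernstein type.

**Lemma 2.6.** *Let $D\in\mathcal D$ and $\Sigma=\partial D$. If $\mathsf Lw=0$ and $|w|\le A$ in $D^{4r}$, then for every integer $k\ge2$,*
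$$
\int_\Sigma\ \sup_{B(y,r/(2k))}|\nabla w|\,dy\le Ck\Big(\int_\Sigma|w|+2^{-k}A\Big).
$$

*Proof.* Let $H$ be the harmonic extension of $|w|$ from $\Sigma$ to $D$. As $|w|$ is subharmonic, $|w|\le H$ in $D$. For $y\in\Sigma$, put $z=y-r\nu$ and
$$
f(\zeta)=w(z+r\zeta\nu),\qquad q(\zeta)=\Big(\frac{1-\zeta^k}{k(1-\zeta)}\Big)^{d+2}\zeta^{-k(d+3)}.
$$
Lemma 2.4 in $B(z,r)$ gives $|fq|\le CH(y-r\nu/k)$ on $|\zeta|=1-1/k$. In $B(z,4r)$ it gives $|fq|\le C2^{-k}A$ on $|\zeta|=2$. Since $q\ge c$ on $[1-1/k,1+1/k]$, the maximum principle yields
$$
|w(y+s\nu)|\le C\big(H(y-r\nu/k)+2^{-k}A\big),\qquad|s|\le r/k.
$$

The Poisson kernel of $D$ is at most $C\operatorname{dist}(x,\Sigma)|x-y|^{-d}$, so $\int_\Sigma H(y-r\nu/k)\,dy\le C\int_\Sigma|w|$. The integral of $|w|$ over the $r/k$-neighbourhood of $\Sigma$ is therefore at most $Ck^{-1}(\int_\Sigma|w|+2^{-k}A)$. It remains to integrate over $y\in\Sigma$ the interior estimate
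$$\sup_{B(y,r/(2k))}|\nabla w|\le Ck^{d+1}\int_{B(y,r/k)}|w|.\qquad∎$$

## 3 Cages that imitate the obstacle

We first replace the layer $\tau_T$ in (2.2) by point charges. We then take as obstacle the set where the resulting potential is negative, as in the proof of Hilbert's lemniscate theorem. The Dirichlet condition then holds exactly, and no homogenization error appears.

### 3.1 Discretisation of the layer

Exponentially small fields of point charges are the subject of the Faraday cage problem of Korevaar and Meyers [11]. We borrow from [13] the idea of minimizing the residual, and from [3] that of moving one node inside each cell of a partition.

Fix $T\in(0,T_0]$ and write $D=D_T$, $\Sigma=\partial D$ and $\tau=\tau_T$. For small $\ell$, we divide $\Sigma$ into $\asymp\ell^{1-d}$ cells $Q_j$ of diameter at most $C\ell$, such that:

- the masses satisfy $m_j=\tau(Q_j)\asymp\ell^{d-1}$, and $m_j=\ell+O(\ell^2)$ if $d=2$;
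- the barycentres $y_j=m_j^{-1}\int_{Q_j}y\,d\tau$ are $6\beta\ell$-separated, for a constant $\beta\in(0,1/8)$.

For $d=2$, cut each component of mass $m$ into $\lceil m/\ell\rceil$ arcs of equal mass. Separation holds because $\Sigma$ is almost straight at scale $\ell$ and the density is bounded above and below.

For $d\ge3$, take $Q_j=\Sigma\cap V_j$, where the $V_j$ are the Euclidean Voronoi cells of a maximal $\ell$-separated subset of $\Sigma$. The distance to $\partial V_j$ is concave in $V_j$, and is at least $\ell/4$ on a fixed fraction of the mass of $Q_j$. It is thus at least $c\ell$ at $y_j$.

Fix $C_1\geq1$ such that $Q_j\subset B(x,C_1\ell)$ whenever $|x-y_j|\le\beta\ell$. Put $\Gamma_\ell=\Gamma-\Gamma(\ell)$.

**Proposition 3.1.** *For small $\ell$, uniformly in $T$, there are points $x_j\in\overline B(y_j,\beta\ell)$ such that $v=U-\sum_jm_jG(\cdot,x_j)$ satisfies*
$$
\|v-u_0\|\le e^{-c_1/\ell}\tag{3.1}
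$$
*for a constant $c_1>0$, and, in each $\overline B(x_j,\beta\ell)$,*
$$
v(y)=T-m_j\Gamma_\ell(|y-x_j|)+\psi_j(y),\qquad|\psi_j|\le C\ell,\quad|\nabla\psi_j|\le C.\tag{3.2}
$$

*Proof.* Write
$$Z=h_T-v=\sum_jZ_j,\qquad Z_j(y)=\int_{Q_j}\big(G(y,x_j)-G(y,z)\big)\,d\tau(z).$$
Choose the $x_j\in\overline B(y_j,\beta\ell)$ so as to minimize $\|Z\|$.

*Step 1: proof of (3.1).* Let $W(x)=\int_{\partial\Omega}G(z,x)Z(z)\,dz$. Then $\mathsf LW=0$ in $\Omega$, and $|\nabla W|\le C\|Z\|$ in $D^{4r}$. The gradient of $\frac12\|Z\|^2$ with respect to $x_j$ is $m_j\nabla W(x_j)$, so optimality implies
$$
\nabla W(x_j)\cdot(x_j-y_j)\le-\beta\ell\,|\nabla W(x_j)|.
$$
Put $S(y)=\sup_{B(y,C_1\ell)}|\nabla^2W|$. For $y\in Q_j$ we have $|\nabla W(x_j)|\ge|\nabla W(y)|-C\ell S(y)$. Taylor's formula at $x_j$ and the definition of $y_j$ then give
$$
\|Z\|^2=\sum_j\int_{Q_j}\big(W(x_j)-W(y)\big)\,d\tau(y)\le-c\ell\int_\Sigma|\nabla W|+C\ell^2\int_\Sigma S.
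$$
Apply Lemma 2.6 to the derivatives of $W$, with $k=\lfloor\gamma/\ell\rfloor$. For a small constant $\gamma$, the integral of $|\nabla W|$ is absorbed, and $\|Z\|^2\le C\ell2^{-k}\|Z\|$. This proves (3.1).

*Step 2: a bound just outside the layer.* If $y\in D^r$ and $|y-x_j|\ge2C_1\ell$, then
$$
|\nabla Z_j(y)|\le C\ell^d|y-x_j|^{-d}.\tag{3.3}
$$
A ball of radius $t\ge\ell$ contains at most $C(t/\ell)^{d-1}$ nodes, so the sum of these bounds is at most $C$.

Put $s=3C_1\ell$. Then $|\nabla Z|\le C$ in $D^r\setminus D^s$, and clearly $|Z|\le C$ outside $D^r$. In the notation of Lemma 2.5 applied to $Z$, we get $M(s)\le C$ and $M(s)\le M(s+b)+Cb$. If $b$ is a large fixed multiple of $\ell$, that lemma and (3.1) give $M(s+b)\le\frac12(M(s)+e^{-c/\ell})$. Hence $M(s)\le C\ell$.

*Step 3: proof of (3.2).* Fix $j$, and choose $y'\in\partial D^s$ with $|y'-x_j|\le4C_1\ell$. Let $y\in B(x_j,2\beta\ell)$. By (3.3), the indices $i$ with $|x_i-x_j|\ge6C_1\ell$ contribute $O(\ell)$ to $Z(y)-Z(y')$.

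Only boundedly many indices remain. In each of the corresponding $Z_i$ we may replace $G$ by $\Gamma_\ell$, with an error $O(\ell^d)$. We have $\int_{Q_i}|\Gamma_\ell(|y-z|)|\,d\tau(z)\le C\ell$, and likewise at $y'$. Also $m_i|\Gamma_\ell(t)|\le C\ell$ when $t\asymp\ell$. Since the nodes are $4\beta\ell$-separated and $|Z(y')|\le C\ell$, we obtain
$$Z(y)=m_j\Gamma_\ell(|y-x_j|)+O(\ell).$$
As $h_T(y)=T+O(\ell)$, this gives $|\psi_j|\le C\ell$ in $B(x_j,2\beta\ell)$. There $\mathsf L\psi_j=-T-m_j\Gamma(\ell)$ is bounded, and the interior gradient estimate completes the proof. ∎

### 3.2 From charges to admissible obstacles

**Theorem 3.2.** *There is $c_0>0$ such that, for small $\varepsilon$ and $N_\varepsilon\le n\le c_0/\varepsilon$, some smooth $\omega\in\mathcal A_\varepsilon$, made of $\asymp n^{d-1}$ components of diameter $\asymp\varepsilon$, satisfies*
$$
\|u_\omega-u_0\|\le e^{-n},\qquad P(\omega)\le C(\varepsilon n)^{d-1},\qquad\operatorname{dist}(x,\omega_0)\asymp R_\varepsilon(n)\ \text{ for all }x\in\omega.
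$$

*Proof.* We use Proposition 3.1 with
$$
\ell=\gamma/n,\qquad a=\Lambda\varepsilon,\qquad T=\ell^{d-1}\Gamma_\ell(a).
$$
We choose first $\gamma\le\min(1,c_1)$, then $\Lambda\ge1$, and finally $c_0$, which makes $a/\ell\le\Lambda c_0/\gamma$ as small as needed. We have
$$T\asymp\ell\phi(a/\ell)\le\gamma R_\varepsilon(n)\le C\gamma,$$
so $T\le T_0$ for small $\gamma$. Moreover $\ell/T\to0$ as $a/\ell\to0$.

Let $t=|y-x_j|\le\beta\ell$. If $d\ge3$, then $m_j\Gamma_\ell(t)\asymp T(a/t)^{d-2}$. If $d=2$, then $m_j\Gamma_\ell(a)=T+O(\ell)$, so $v=m_j(\Gamma(a)-\Gamma(t))+O(\ell)$. In both cases (3.2) provides $C_2$, independent of $\gamma$ and $\Lambda$, such that
$$
v<0\ \text{ for }t\le a/C_2,\qquad v>0\ \text{ for }C_2a\le t\le\beta\ell.
$$
Since $g_{\rm N}\ge0$, the maximum principle gives $v>0$ outside the balls $B(x_j,\beta\ell)$.

Define $\omega=\{v<0\}$, the nodes included. In the shell $a/(2C_2)\le t\le2C_2a$, formula (3.2) shows that $\nabla v$ is nonzero and makes an angle $O((a/\ell)^{d-1})$ with $y-x_j$. Each node therefore lies in one smooth star-shaped component, of diameter $\asymp a$ and perimeter at most $Ca^{d-1}$.

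Let $x$ be a boundary point of this component and set $\xi_x=(x-x_j)/|x-x_j|$. For $\Lambda$ large and $c_0$ small, $B(x,2\varepsilon)$ lies in the shell, and in this ball the angle between $\nabla v$ and $\xi_x$ is less than $\pi/2-\theta$. Thus $v$ strictly increases along every direction of the cone, which proves the cone condition.

The components lie within $C\ell$ of $\partial D_T$. They are therefore in $K$, at distance $\asymp T\asymp R_\varepsilon(n)$ from $\omega_0$. Finally $u_\omega=\max(v,0)$ by uniqueness, and (3.1) gives the estimate on the data. ∎

The following consequence is in line with classical homogenization [7, 12]. It confirms, for nonnegative $g_{\rm N}$, the doubt expressed in [4] about penalizing by the perimeter alone.

**Corollary 3.3.** *Assume also that $\Omega\setminus K$ is connected. For every $g_{\rm D}\in L^2(\partial\Omega)$ and $\eta>0$, we have $\inf_{\mathcal A}\mathcal L_\eta=\inf_{\mathcal A}\mathcal L$. Hence no nonempty obstacle solves $(\mathcal P_{0\eta})$.*

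*Proof.* Exhaust a nonempty $\omega\in\mathcal A$ by increasing smooth sets $\omega_k\Subset\omega$. The states $u_{\omega_k}$ are the $H^1$ projections of $U$ onto decreasing subspaces, and they converge to $u_\omega$. Filling the cavities of $\omega_k$ leaves its state unchanged and produces a set satisfying the assumptions made on $\omega_0$. Apply Theorem 3.2 to this set with $n=N_\varepsilon$, and let $\varepsilon\to0$. This gives $\inf_{\mathcal A}\mathcal L_\eta\le\mathcal L(\omega_k)\to\mathcal L(\omega)$. ∎

## 4 Stability and the three regimes of the penalized problem

### 4.1 A stability estimate with explicit dependence on $\varepsilon$

**Theorem 4.1.** *There is $n_0$ such that, if $\omega\in\mathcal A$ and $\|u_\omega-u_0\|\le e^{-n}$ with $n\ge n_0$, then*
$$
E(\omega)\le C\big(\operatorname{ex}(\omega)+1/n\big).\tag{4.1}
$$
*If moreover $\omega\in\mathcal A_\varepsilon$, then*
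$$
E(\omega)\le CR_\varepsilon(n).\tag{4.2}
$$

By Theorem 3.2 and (2.1), estimate (4.2) is sharp throughout the range $N_\varepsilon\le n\le c_0/\varepsilon$.

*Proof.* Since $\|U-u_0\|>0$, the set $\omega$ is nonempty when $n_0$ is large. Put $v=u_\omega-u_0$ and $s=1/n$.

*Step 1: estimates relative to a screen.* Let $D\in\mathcal D$ contain $\omega$. Let $h$ be the continuous function equal to $u_0$ outside $D$ and solving $\mathsf Lh=0$ in $D$. With $M$ as in Lemma 2.5, we claim that
$$
M(s)\le Cs,\qquad\mu:=\sup_\Omega(u_\omega-h)^+\le Cs.\tag{4.3}
$$
For $b\le r/2$, define $h^b$ like $h$, with $D^b$ in place of $D$. These functions are uniformly Lipschitz in $D^r$, so the maximum principle gives $|h^b-h|\le Cb$. As $u_\omega-h^b$ is a subsolution in $D^b$ and equals $v$ outside,
$$
\mu\le M(b)+Cb.\tag{4.4}
$$

The function $\mu\cosh y_1-v(y)$ is a nonnegative solution in $\Omega\setminus\overline D$. Apply Harnack's inequality along the normals to $\partial D$, between the heights $s$ and $\Lambda s\le r/2$, where $\Lambda\ge2$. This takes $O(\log\Lambda)$ balls. With (4.4), it gives a constant $A$ such that
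$$
M(s)\le C\Lambda^A\big(M(\Lambda s)+\Lambda s\big).
$$
On the other hand, Lemma 2.5 gives $M(\Lambda s)\le Ce^{-c\Lambda}(M(s)+s)$. Fixing $\Lambda$ large, and then $n_0$, we obtain $M(s)\le Cs$. The bound on $\mu$ follows from (4.4).

*Step 2: proof of (4.1).* If $\overline\omega\not\subset D_{T_0}$, then $\operatorname{ex}(\omega)\ge c$ and there is nothing to prove. Otherwise take $D=D_T$ with $T=\max_{\overline\omega}u_0\le C\operatorname{ex}(\omega)$. Then $h\le u_0+T$, so $v\le T+Cs$ by (4.3). Also $v\ge-T$ on $\overline D$, and hence in $\Omega$.

*Step 3: proof of (4.2).* We may assume $\operatorname{ex}(\omega)>0$. Take $D$ and $x$ from Lemma 2.3(b). By (4.3), for a suitable constant the superharmonic function
$$
w=u_0(x)+Cs-u_\omega
$$
is nonnegative in $B(x,4s)$. It satisfies $w\ge u_0(x)$ on $\overline\omega$, and $w(x+s\nu)\le C's$.

By Lemma 2.2(a), $\omega$ contains a ball $B(z,a)$ with $|z-x|\le s/2$ and $a=c\min(\varepsilon,s)$. Compare $w$ with the radial harmonic function in $a<|y-z|<3s$ that equals $u_0(x)$ on the inner sphere and $0$ on the outer one. We get
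$$w(x+s\nu)\ge\frac{c\,u_0(x)}{\phi(\varepsilon n)}.$$
Thus $\operatorname{ex}(\omega)\le CR_\varepsilon(n)$, and (4.1) concludes the proof. ∎

The next lemma shows that an obstacle which fits the data cannot have both a very small perimeter and a very accurate state.

**Lemma 4.2.** *For $n_0$ large enough, if $\omega\in\mathcal A_\varepsilon$ and $\|u_\omega-u_0\|\le e^{-n_0}$, then for every $n\ge n_0$,*
$$
P(\omega)\big(E(\omega)+1/n\big)\ge c\min(1,\varepsilon n)^{d-1}R_\varepsilon(n).
$$

*Proof.* We have $\|G\sigma_\omega\|=\|U-u_\omega\|\ge c$, so $\sigma_\omega(\Omega)\ge c$. Let $t=\min(\varepsilon,1/n)$ and $x\in\partial\omega$. Since $u_0(x)\le E(\omega)$, we have $u_\omega\le C(E(\omega)+1/n)$ in $B(x,2/n)$. As $\Delta u_\omega\ge\sigma_\omega$ and $u_\omega(x)=0$, the formula for spherical means gives
$$
C\big(E(\omega)+1/n\big)\ge\sigma_\omega(B(x,t))\int_t^{2/n}b^{1-d}\,db\ge c\,\sigma_\omega(B(x,t))\,n^{d-1}R_\varepsilon(n).
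$$
Sum this inequality over the balls of Lemma 2.2(b). ∎

### 4.2 The main result

Let $\rho$ be the signed distance to $\partial\omega_0$, negative in $\omega_0$.

**Theorem 4.3.** *Under the assumptions of Section 1, there are positive constants $\varepsilon_0,c_*,C_*$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $0<\eta\le1$, and set*
$$
N=\max\{\log(1/\eta),N_\varepsilon\},\qquad p=\min(1,\varepsilon N)^{d-1}.
$$
*Assume $\delta^2\le\eta p$, which holds in particular if $\delta^2\le\varepsilon\eta$. Let $\omega$ be any solution of $(\mathcal P_{\varepsilon\eta})$.*

*(i) We have $P(\omega)\asymp p$, $\ \mathcal L_\eta(\omega)\asymp\eta p$ and $E(\omega)\le CR_\varepsilon(N)$.*

*(ii) If $\varepsilon N\ge C_*$, then*
$$
\{\rho<-C/N\}\subset\omega\subset\{\rho<C/N\},\qquad-\frac CN\le P(\omega)-P(\omega_0)\le\frac{\delta^2}{2\eta}.
$$

*(iii) If $\varepsilon N\le c_*$, then*
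$$
|\omega|\le C(\varepsilon N)^d\le\tfrac12|\omega_0|,\qquad\operatorname{ex}(\omega)\asymp E(\omega)\asymp R_\varepsilon(N).
$$

*(iv) Along any sequence with $\varepsilon\to0$ and $\log(1/\eta)=O(N_\varepsilon)$, every weak $H^1(\Omega)$ limit $u_*$ of the states satisfies $\log u_*\in H^1(\Omega)$. In particular $u_*>0$ a.e. in $\omega_0$.*

Statements (ii) and (iii) give the first transition, at $\varepsilon\log(1/\eta)\asymp1$. Statements (i) and (iv) give the second: as $\varepsilon\to0$, the states converge to $u_0$, whether uniformly or in $L^2(\Omega)$, if and only if $\log(1/\eta)/N_\varepsilon\to\infty$.

*Proof.* For small $\varepsilon_0$ we have $e^{-N_\varepsilon}\le\varepsilon\le p$.

*Step 1: the upper bound.* If $\varepsilon N\le c_0$, compare $\omega$ with the cage of Theorem 3.2 for $n=N$. The misfit of this cage is at most $e^{-2N}+\delta^2\le2\eta p$. If $\varepsilon N>c_0$, compare $\omega$ with $\omega_0$. In both cases
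$$
\mathcal L_\eta(\omega)\le C\eta p,\qquad P(\omega)\le Cp,\qquad\|u_\omega-u_0\|\le C\sqrt{\eta p}.
$$
Now $\eta p\le\eta\varepsilon N\le\varepsilon(N_\varepsilon+1)$, which tends to $0$ uniformly in $\eta$. Therefore
$$
\|u_\omega-u_0\|\le e^{-n},\qquad n:=\tfrac13\log\frac1{\eta p}\ge\tfrac13\log\frac1\eta,\tag{4.5}
$$
and $n$ is as large as we wish if $\varepsilon_0$ is small.

*Step 2: proof of (i).* If $N=\log(1/\eta)$, then (4.2) and (4.5) give $E(\omega)\le CR_\varepsilon(N/3)\le CR_\varepsilon(N)$. If $N=N_\varepsilon$, the same bound holds because $R_\varepsilon(N)\asymp1$. Lemma 4.2 gives
$$
P(\omega)\big(E(\omega)+1/N\big)\ge c\,p\,R_\varepsilon(N).\tag{4.6}
$$
Since $1/N\le R_\varepsilon(N)$, it follows that $P(\omega)\ge cp$.

*Step 3: proof of (ii).* Here $E(\omega)\le C/N$. By (2.1), there is $t=C/N$ such that $\omega\subset\{\rho\le t\}$ and every point of $\partial\omega_0$ is within $t$ of $\partial\omega$. Put $b=8t/\sin\theta$. We claim that
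$$
\{\rho=-b\}\subset\omega.\tag{4.7}
$$

Let $z=y-b\nu$ with $y\in\partial\omega_0$. Choose $x\in\partial\omega$ with $|x-y|\le t$, and write $\xi=\xi_x$. All the points used below are within $Ct$ of $y$, so Lemma 2.2(a) applies to them when $C_*$ is large.

The point $x-b\xi+b\sin\theta\,\nu$ belongs to $\mathcal C(x,-\xi)$, hence to $\omega$. Evaluating $\rho$ there gives
$$-t+b(\sin\theta-\xi\cdot\nu)-Cb^2\le t.$$
Thus $\xi\cdot\nu\ge\frac12\sin\theta$ for small $\varepsilon_0$. The ray from $z$ in the direction $\xi$ therefore meets $\partial\omega_0$ at a point $y'=z+s\xi$ with $b\le s\le Cb$. Take $x'\in\partial\omega$ with $|x'-y'|\le t\le s\sin\theta$. Then $z\in\mathcal C(x',-\xi)$, so $z\in\omega$. This proves (4.7).

Now let $\omega'=\omega\cup\{\rho<-b\}$. By (4.7), $\partial\omega'$ is the part of $\partial\omega$ lying in $\{\rho>-b\}$, and an exterior cone issued from that region cannot cross $\{\rho=-b\}$. Hence $\omega'\in\mathcal A_\varepsilon$. The maximum principle gives $u_\omega=0$ in $\{\rho<-b\}$, so $u_{\omega'}=u_\omega$. By minimality, $\partial\omega$ does not meet $\{\rho<-b\}$. With (4.7), this gives $\omega=\omega'$ and the two inclusions.

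Comparison with $\omega_0$ gives the upper bound on $P(\omega)-P(\omega_0)$. For the lower bound, take a smooth field $X$ with $|X|\le1$ and $X=\nu$ on $\partial\omega_0$. For any bounded set $F$ of finite perimeter,
$$
P(F)\ge\int_F\operatorname{div}X\ge P(\omega_0)-C|F\triangle\omega_0|.\tag{4.8}
$$
We apply this with $F=\omega$.

*Step 4: proof of (iii).* The volume bound follows from (i) and the isoperimetric inequality. Combining $P(\omega)\le Cp$ with (4.6) and (4.1), we find
$$
\operatorname{ex}(\omega)\ge cR_\varepsilon(N)-C/n-C/N.
$$
If $N=\log(1/\eta)$, the last two terms are at most $CR_\varepsilon(N)/\phi(\varepsilon N)$ in total, and they are absorbed when $c_*$ is small. If $N=N_\varepsilon$, then $R_\varepsilon(N)\asymp1$ and they are absorbed when $\varepsilon_0$ is small. Together with (2.1) and (i), this proves (iii).

*Step 5: proof of (iv).* In this step, constants may depend on the sequence. By (i) and Lemma 2.2(b), $\partial\omega$ is covered by $O(N_\varepsilon^{d-1})$ balls $B(x_i,\varepsilon)$.

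Let $\chi_i$ vanish in $B(x_i,2\varepsilon)$, equal $1$ outside $B(x_i,a)$, and be harmonic in between, where $a=4\varepsilon$ if $d\ge3$ and $a=\sqrt\varepsilon$ if $d=2$. Its Dirichlet energy is $O(N_\varepsilon^{1-d})$. Define $\chi=\min_i\chi_i$ outside $\omega$ and $\chi=0$ in $\omega$. Then $\chi$ is Lipschitz, $\int_\Omega|\nabla\chi|^2\le C$, and $|\{\chi\ne1\}|\to0$.

For $\kappa>0$, test the state equation with $\chi^2/(u_\omega+\kappa)$. Since $g_{\rm N}\ge0$, Young's inequality gives
$$
\int_\Omega\chi^2|\nabla\log(u_\omega+\kappa)|^2\le4\int_\Omega|\nabla\chi|^2+2|\Omega|\le C.
$$
For fixed $\kappa$, the fields $\chi\nabla\log(u_\omega+\kappa)$ converge weakly in $L^2$ to $\nabla\log(u_*+\kappa)$. The latter is thus bounded in $L^2$ independently of $\kappa$.

By (4.5), $u_*$ has the same trace as $u_0$, so it is not identically zero. Apply Poincaré's inequality, with the mean taken over a set of positive measure where $u_*$ is bounded above and away from zero, and let $\kappa\to0$. We obtain $\log u_*\in H^1(\Omega)$. ∎

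**Remark 4.4.** The scale of the first transition is intrinsic to the inverse problem. By Theorem 3.2, data known only to precision $e^{-c_0/\varepsilon}$ cannot distinguish $\omega_0$ from an element of $\mathcal A_\varepsilon$ that is disjoint from it. Conversely, if $\delta\le e^{-C_*/\varepsilon}$, the choice $\eta=e^{-C_*/\varepsilon}$ recovers $\partial\omega_0$ to within $C\varepsilon$.

### 4.3 Cones of aperture $\varepsilon$

We finally consider the class used in [4], in which $\theta$ is replaced by $\varepsilon$.

**Proposition 4.5.** *Let $\omega$ minimize $\mathcal L_\eta$ in this class, the other assumptions of Theorem 4.3 being unchanged. With constants independent of $\varepsilon$, we have $P(\omega)\le Cp$ and $|\omega|\le C(\varepsilon N)^d$ in every dimension. If $d=2$, statements (i), (iii) and (iv) hold, and for $\varepsilon N\ge1$,*
$$
|\omega\triangle\omega_0|\le\frac CN+C\Big(\frac{\delta^2}\eta+\frac1{\varepsilon N}\Big)^2.
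$$

*Proof.* For small $\varepsilon$ this class contains the class of aperture $\pi/4$. Step 1 of the previous proof therefore applies and gives the first two bounds.

Let $d=2$. In the rest of the proof of (i), (iii) and (iv), the aperture enters only through Lemma 2.2(b) and Step 3 of Theorem 4.1. We check these two points.

For $x\in\partial\omega$ and $0<t<\varepsilon/2$, we have $x-t\xi_x\in\omega$ and $x+t\xi_x\notin\overline\omega$. So every circle $\partial B(x,t)$ meets $\partial\omega$, which gives Lemma 2.2(b).

In Step 3 of Theorem 4.1, $\overline\omega$ contains a segment $I$ of length $\frac12\min(\varepsilon,s)$ ending at $x$. As a barrier we use the mean of $\log(3s/|y-z|)$ over $z\in I$. It is harmonic off $I$, at most $C\phi(\varepsilon n)$ everywhere, nonpositive on $\partial B(x,4s)$, and at least $\log2$ at $x+s\nu$. The same conclusion follows.

Now let $\varepsilon N\ge1$. Each component of $\overline\omega$ contains a segment of length $\varepsilon/2$, so there are $k\le C/\varepsilon$ components. Put $F_s=\{\operatorname{dist}(\cdot,\omega)<s\}$. By a theorem of Sz.-Nagy [14], the function $s\mapsto|F_s|-\pi ks^2$ is concave. Its right derivative at $0$ is $P(\omega)$, because $\omega$ is Lipschitz. By the coarea formula, $P(F_s)\le P(\omega)+2\pi ks$ for a.e. $s$.

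By (i) and (2.1), we can choose such an $s\asymp1/N$ with $\partial\omega_0\subset F_s\subset\{\rho<C/N\}$. Then $|F_s\setminus\omega|\le C/N$ and
$$P(F_s)=P(F_s\cup\omega_0)+P(\omega_0\setminus F_s).$$
Using (4.8) for $F_s\cup\omega_0$, together with $P(\omega)\le P(\omega_0)+\delta^2/(2\eta)$, we get
$$P(\omega_0\setminus F_s)\le\frac{\delta^2}{2\eta}+\frac C{\varepsilon N}.$$
The isoperimetric inequality concludes the proof. ∎
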